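\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dv}[2]{\mathrm{div}(#1,#2)}
\newcommand{\Pin}{\mathrm{Pin}}
\newcommand{\Free}{\mathrm{Free}}
\newcommand{\tower}{\textsc{Tower}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title{The Price of Leaving Division by Zero Unspecified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SMT-LIB leaves $x/0$ unspecified, which makes quantified real arithmetic
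undecidable. The known repairs either fix the value of $x/0$ or, like Brown's
fair-satisfiability, stop treating division as a function. We ask what can be
had without either concession. Call a class of interpretations of $x/0$ over the
reals a \emph{neutral semantics} if it makes the same quantifier-free formulas
satisfiable as SMT-LIB does. Building on Winkler's generic functions, we give a
decidable neutral semantics, with an algorithm that translates formulas with $k$
quantifier blocks into polynomial formulas in $(k+1)$-fold exponential time. We
then prove two impossibility theorems. In \emph{every} neutral semantics,
satisfiability with $k$ blocks is hard for nondeterministic $k$-fold exponential
time, so the full problem is not elementary. And every decidable neutral
semantics contains an interpretation whose graph is dense in a rectangle. Thus no
neutral class of semialgebraic, continuous or Baire class one interpretations is
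decidable, although Baire class two suffices. The second impossibility theorem
comes from a general one: if a class of expansions of the real field in a finite
language has a recursively enumerable common theory, then the nowhere dense sets
defined in it by any fixed formula are uniformly porous.
\end{abstract}

\section{Introduction}

The problem studied here is whether a solver for quantified real arithmetic can
treat division as an ordinary function, and so keep all the laws of first-order
logic, without committing itself on the values of $1/0$, $2/0$ and so on. For
quantifier-free formulas SMT solvers do this routinely. For quantified formulas,
Brown \cite{Brown} reports that he set out to explain why principled support for
division is impossible or impractical. He arrived instead at a workable
semantics, fair-satisfiability. It gives up some laws of logic, a loss that he
suggests cannot be avoided and that makes it unsuitable for SMT solvers and
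theorem provers.

We show that, in a precise sense, the task is possible but necessarily
impractical. There is a decidable semantics that respects first-order logic and
agrees with SMT-LIB on all quantifier-free formulas. However, every such
semantics needs a tower of exponentials whose height grows with the number of
quantifier blocks. Every such semantics must also allow $x/0$ to be a wildly
discontinuous function of $x$.

The rest of this section reviews the existing semantics and the earlier results
closest to ours. Section~\ref{s:main} defines neutral semantics and states the
main theorems. Section~\ref{s:alg} presents the translation algorithm.
Sections~\ref{s:cost} and~\ref{s:wild} prove the two impossibility theorems, and
Section~\ref{s:correct} proves the algorithm correct. The main technical step is
Lemma~\ref{l:integers}. It gives one formula that extracts approximations to
$0,1,\dots,N$ from \emph{any} sufficiently fine finite subset of $[0,1]$.

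\subsection{What the existing semantics give up}

Several proof assistants put $x/0=0$. Division is then semialgebraic and
quantifier elimination still works. But the chosen value shows up in the answers,
as Brown's examples illustrate \cite[Section~1.3]{Brown}.

SMT-LIB lets $x\mapsto x/0$ be an arbitrary function. A quantified formula can
then force this function to define the integers, so satisfiability is undecidable
\cite{Brown,Jov}. Jovanovi\'c \cite{Jov} lists two remedies: fix a value, or move
non-constant divisors into a different theory.

Fair-satisfiability reduces to ordinary real quantifier elimination and is
preserved by many logical rewritings. It is not preserved by all of them: the
formula $\exists x[x=0\wedge 1/x=1/x]$ is not fair-SAT. Brown also considers
calling a formula well defined when its truth value does not depend on the
interpretation of $x/0$. That notion is invariant under all logical
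equivalences, but he observes that it is undecidable \cite[Section~2.1]{Brown}.

These undecidability results concern one semantics, in which all functions are
allowed. They leave open what happens when the functions are restricted, say to a
carefully chosen set of polynomials.

\subsection{Earlier work in model theory}

Winkler \cite{Winkler} proved that a model complete theory that eliminates the
quantifier ``there are infinitely many'' has a model companion when new function
symbols are added; see also \cite{KR}. This applies to real closed fields. Our
generic semantics is a concrete form of his construction, and the fact that its
formulas reduce to existential ones is in substance his theorem. On the positive
side, what we add is an algorithm of nearly optimal complexity and a construction
of generic functions on $\R$ that are of Baire class two.

Hieronymi \cite{Hier} showed that an expansion of the real field defines the
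integers if it defines a map from a closed discrete set onto a somewhere dense
set. Fornasiero, Hieronymi and Miller \cite{FHM} and Hieronymi and Miller
\cite{HM} deduced that, when the integers are not definable, nowhere dense
definable subsets of $\R$ have metric dimension zero. Walsberg \cite{Wal} proved
uniform porosity of nowhere dense definable sets in $\mathrm{NTP}_2$ expansions
of ordered fields. These theorems concern one structure at a time. They say
nothing about a class of polynomials, each of which defines only semialgebraic
sets. We need a finite version that holds uniformly across a class, and we prove
one in Theorem~\ref{t:porous}. A result of a related kind is Rennet's theorem
\cite{Rennet} that the common theory of all o-minimal expansions of real closed
fields by a new function symbol is not recursively axiomatizable.

\section{What can a semantics of division achieve?}\label{s:main}

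\subsection{Neutral semantics}

Formulas are built from variables, integers in binary, the operations
$+,-,\cdot,\mathrm{div}$, the order relations, the connectives
$\wedge,\vee,\neg,\Rightarrow$, and quantifiers. A \emph{Tarski formula} is one
without $\mathrm{div}$. For $f:\R\to\R$, let $\R_f$ be the real ordered field
with $\dv{x}{y}=x/y$ for $y\neq0$ and $\dv{x}{0}=f(x)$.

\begin{definition}
A \emph{semantics} is a nonempty set $\K$ of functions $\R\to\R$. Let $F$ be a
formula and $\gamma$ a tuple of values for its free variables. Then $F$ is
\emph{$\K$-SAT at $\gamma$} if $F(\gamma)$ is true in $\R_f$ for some $f\in\K$.
It is \emph{$\K$-SAT} if this holds at some $\gamma$, and \emph{$\K$-UNSAT}
otherwise. We call $\K$ \emph{decidable} if the set of $\K$-SAT formulas is.
\end{definition}

Any semantics in this sense respects all first-order reasoning. The semantics of
SMT-LIB is the set $\U$ of all functions.

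\begin{definition}
A semantics $\K$ is \emph{neutral} if every quantifier-free formula that is
$\U$-SAT is $\K$-SAT. A \emph{table} is a function from a finite subset of $\R$
to $\R$. We call $\K$ \emph{fully neutral} if every table extends to a member of
$\K$.
\end{definition}

A fully neutral semantics is neutral, because evaluating a quantifier-free
formula at a point uses only finitely many values of $f$. In a neutral semantics
every table with rational entries extends to a member, because a quantifier-free
formula describes it. Our negative results use only this last property.

\begin{example}
The set of constant functions is not neutral, since it refutes
$\dv10\neq\dv20$. The set of polynomials is fully neutral, by interpolation.
\end{example}

\subsection{Generic division}

The idea of the generic semantics is that a pattern of values must occur
somewhere, provided that all the numerators in it are able to move.

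\begin{definition}
An \emph{arc} of rank $n\geq1$ is a $C^1$ map
$(u_1,\dots,u_n,v_1,\dots,v_n):[0,1]\to\R^{2n}$ such that, for all $t$, we have
$u_i'(t)\neq0$ for each $i$ and $u_i(t)\neq u_j(t)$ for $i\neq j$. A function $f$
\emph{meets} the arc if there is a $t$ with $f(u_i(t))=v_i(t)$ for all $i$. It is
\emph{generic} if it meets every semialgebraic arc, real coefficients being
allowed. We write $\G$ for the set of generic functions.
\end{definition}

\begin{example}
The arc $t\mapsto(t,t+1,5,7)$ shows that
$\exists x[\dv x0=5\wedge\dv{x+1}0=7]$ holds for every generic function. So the
condition $\forall x[\dv{x+1}0=\dv x0]$, which drives Brown's undecidability
proof, is $\G$-UNSAT. On the other hand, no arc has a constant numerator, and
$\dv10$ will remain unconstrained.
\end{example}

\subsection{The main theorems}

Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. A function is
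\emph{elementary} if it is computable in time $\exp_k(n)$ for a fixed $k$. The
class \tower{} consists of the problems decidable in time $\exp_{g(n)}(1)$ with
$g$ elementary, and hardness for it refers to elementary reductions
\cite{Schmitz}. Functions of \emph{Baire class one} are pointwise limits of
continuous functions. Those of \emph{Baire class two} are pointwise limits of
functions of class one.

\begin{theorem}\label{t:generic}
\begin{enumerate}
\item[(a)] Every table extends to a generic function that is of Baire class two
and vanishes almost everywhere. In particular $\G$ is fully neutral.
\item[(b)] Given a prenex formula $F$ of length $s$ with $k$ quantifier blocks,
one can compute in time $\exp_{k+1}(s^{O(k+1)})$ a quantifier-free Tarski formula
that is true at exactly those $\gamma$ at which $F$ is $\G$-SAT.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:cost}
Let $\K$ be any neutral semantics. For each $k\geq1$, deciding whether a closed
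prenex formula with at most $k$ quantifier blocks is $\K$-SAT is hard for
nondeterministic time $\exp_k(n^{O(1)})$, under polynomial-time reductions. With
no bound on $k$ the problem is \tower-hard, and hence not elementary.
\end{theorem}

So $\G$-satisfiability is \tower-complete, and for each $k$ the two bounds differ
by at most one exponential. By contrast, closed Tarski formulas with any fixed
number of blocks can be decided in singly exponential time \cite{Renegar}.

\begin{theorem}\label{t:wild}
Let $\K$ be a semantics for which the $\K$-UNSAT formulas are recursively
enumerable, as they are when $\K$ is decidable.
\begin{enumerate}
\item[(a)] If $\K$ is neutral, then the graph of some $f\in\K$ is dense in a
nonempty open rectangle.
\item[(b)] If each $f\in\K$ has a dense set of points of continuity, then for some
$n$ the following formula is $\K$-UNSAT:
\[
\mathrm{Alt}_n:=\bigwedge_{i=1}^n\big[\dv{2i-1}0<0\ \wedge\ \dv{2i}0>1\big].
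\]
\end{enumerate}
\end{theorem}

Semialgebraic functions, monotone functions and all functions of Baire class one
have dense sets of points of continuity. Hence no neutral semantics made of such
functions is decidable, however they are selected. This is sharp. The generic
functions of Baire class two form a fully neutral semantics, and it is decidable
by Lemma~\ref{l:translate}.

\section{Handling generic division}\label{s:alg}

\subsection{Table formulas and pinned values}

The algorithm works with formulas that assert the presence of a finite pattern in
the graph of $f$.

\begin{definition}
A \emph{table formula} of rank $n$, with a tuple $x$ of free variables, has the
form
\[
E(x):=\exists u_1,\dots,u_n,v_1,\dots,v_n
\Big[S(x,u,v)\wedge\bigwedge_{i=1}^n\dv{u_i}0=v_i\Big].
\]
Its \emph{matrix} $S$ is a Tarski formula, which may contain quantifiers. A
formula is \emph{simple} if it is built from Tarski formulas and atoms $\dv u0=v$,
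with $u,v$ variables, using only $\wedge$, $\vee$ and $\exists$.
\end{definition}

A simple formula can be turned into an equivalent table formula in polynomial
time. First rename its bound variables apart. Then replace each atom $\dv u0=v$ by
$u=u'\wedge v=v'$, with $u',v'$ new. The result is the matrix, and the pairs
$(u',v')$ are the table variables.

A quantifier-free formula can be turned into an equivalent simple formula in
polynomial time. Working from the inside out, replace each occurrence $\dv t{t'}$
by a new variable $q$, and conjoin
\[
u=t\ \wedge\ \dv u0=v\ \wedge\
\big[(t'\neq0\wedge qt'=u)\vee(t'=0\wedge q=v)\big].
\]
Here $u,v$ are also new, and $q,u,v$ are quantified existentially.

Both conversions are valid for every $f$. Genericity is needed only to handle
negation.

\begin{definition}
Let $E$ be a table formula, and let $S_\gamma\subseteq\R^{2n}$ be the set that its
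matrix defines at $x=\gamma$. A number $c$ is \emph{pinned for $u_i$ at $\gamma$}
if $u_i$ is identically $c$ on some nonempty relatively open subset of
$S_\gamma$. Writing $w$ for $(u,v)$, this is expressed by the Tarski formula
\[
\Pin_i(x,c):=\exists w\,\exists\delta\,\forall w'\,\big[\delta>0\wedge S(x,w)\wedge
\big((S(x,w')\wedge\|w-w'\|^2<\delta)\Rightarrow u_i'=c\big)\big].
\]
We also put
\[
\Free(x):=\exists u,v\Big[S(x,u,v)\wedge\bigwedge_{i<j}u_i\neq u_j\wedge
\bigwedge_i\neg\Pin_i(x,u_i)\Big].
\]
\end{definition}

Lemma~\ref{l:free} will show that there are only finitely many pinned values, and
that $\Free$ implies $E$ when $f$ is generic. The remaining ways to satisfy $E$
are described by table formulas of rank $n-1$.
\begin{itemize}
\item For $i<j$, the formula $E_{ij}(x)$ is obtained by substituting $u_i,v_i$ for
$u_j,v_j$ in $S$ and dropping the $j$th pair of table variables.
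\item The formula $E_i(x,u_i,v_i)$ is obtained by making $u_i,v_i$ free and
deleting the conjunct $\dv{u_i}0=v_i$.
\end{itemize}

\subsection{The translation algorithm}

\begin{algo}[negate$(E)$]
The input is a table formula $E$ of rank $n$. The output is a simple formula that
is equivalent to $\neg E$ in $\R_f$ for every generic $f$.
\begin{enumerate}
\item If $n=0$, return $\neg S$.
\item Eliminate the quantifiers from copies of $\Pin_1,\dots,\Pin_n$. Let $B$ be
one plus the sum of the degrees of all the resulting polynomials.
\item Compute $N_{ij}=\text{negate}(E_{ij})$ for $i<j$, and
$N_i=\text{negate}(E_i)$ for each $i$.
\item Return $\neg\Free\wedge\bigwedge_{i<j}N_{ij}\wedge\bigwedge_iM_i$, where
$M_i$ is
\[
\exists c_1,d_1,\dots,c_B,d_B\Big[\forall c\Big(\Pin_i(x,c)\Rightarrow
\bigvee_{l}c=c_l\Big)\wedge\bigwedge_{l}\big(\dv{c_l}0=d_l\wedge
N_i(x,c_l,d_l)\big)\Big].
\]
\end{enumerate}
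\end{algo}

\begin{algo}[translate$(F)$]
The input is a prenex formula $F$ with $k$ blocks. The output is the formula
promised in Theorem~\ref{t:generic}(b).
\begin{enumerate}
\item Write each universal block as $\neg\exists\neg$. If the innermost block is
universal, absorb its inner negation into the quantifier-free part. At most $k$
negations remain outside that part.
\item Convert the quantifier-free part into a table formula. Work outwards,
absorbing each existential block into the matrix. At each negation, call negate
and convert its result into a table formula with a prenex matrix.
\item Let $S$ be the final matrix. Return a quantifier-free equivalent of
\[
\exists u,v\Big[S(x,u,v)\wedge\bigwedge_{i<j}(u_i=u_j\Rightarrow v_i=v_j)\Big].
\]
\end{enumerate}
\end{algo}

The last step is the usual Ackermann reduction for uninterpreted functions.

\begin{example}
Let $F(a,b):=\forall x[ax+b\neq0\vee\dv x{ax+b}>0]$. Its negation is equivalent
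to the table formula of rank one with matrix $au+b=0\wedge v\leq0$.
\begin{itemize}
\item If $a\neq0$, the matrix defines a vertical half-line and $-b/a$ is pinned.
Then $F$ holds exactly when $f(-b/a)>0$.
\item If $a=0$ and $b\neq0$, the matrix defines the empty set and $F$ holds.
\item If $a=b=0$, the matrix defines a half-plane and $\Free$ holds. Then $F$
fails for every generic $f$.
\end{itemize}
So translate$(F)$ is equivalent to $a\neq0\vee b\neq0$. As in Brown's algorithm,
the exceptional case is the one in which the denominator is nullified.
\end{example}

\section{Why a neutral semantics cannot be cheap}\label{s:cost}

A neutral semantics lets us prescribe finitely many values of $f$, and we have no
control over the others. We therefore need formulas whose truth is forced by a
table. We build them by the classical method of iterated binary counters
\cite{Stock,CH}, arranged so that no value outside the table can add an element to
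a counter.

\begin{lemma}\label{l:machine}
Let $M$ be a nondeterministic one-tape Turing machine, $w$ an input, and
$k,\ell\geq1$ integers in unary. One can construct in polynomial time a closed
prenex formula $\Phi$ with at most $k$ blocks for which the following hold in
every ordered field.
\begin{enumerate}
\item[(a)] If $M$ accepts $w$ within $\exp_k(\ell)$ steps, there is a rational
table $p$ such that $\Phi$ is true whenever $\dv{\cdot}0$ extends $p$.
\item[(b)] Otherwise $\Phi$ is false for every interpretation of $\dv{\cdot}0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t_j=\exp_j(\ell)$. For $0\leq j\leq k+3$, write $f_j(t)$ for the term
$\dv{(k+4)t+j}0$. For integers $t$, distinct pairs $(j,t)$ give distinct
numerators. Put $m_0:=\ell$. For $1\leq j\leq k$ define
\begin{align*}
m_j&:=f_0(j),\qquad\qquad b_j(x,i):=f_j\big(x(m_{j-1}+1)+i\big),\\
\mathrm{Bit}_j(x,i)&:=b_j(x,i+1)=2b_j(x,i)\ \vee\ b_j(x,i+1)=2b_j(x,i)+1,\\
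I_1(x)&:=b_1(x,0)=0\wedge b_1(x,m_0)=x\wedge
\bigwedge\nolimits_{i=0}^{\ell-1}\mathrm{Bit}_1(x,i),\\
I_j(x)&:=b_j(x,0)=0\wedge b_j(x,m_{j-1})=x\wedge
\forall i\,[I_{j-1}(i)\Rightarrow\mathrm{Bit}_j(x,i)]\qquad(j\geq2),\\
C_j&:=I_j(0)\wedge\forall x\big[I_j(x)\Rightarrow
\big(x+1=m_j\vee(x+1<m_j\wedge I_j(x+1))\big)\big].
\end{align*}
The following holds for any interpretation.
\begin{itemize}
\item[$(*)$] Suppose that $m_{j-1}$ is a positive integer, and that either $j=1$
or $I_{j-1}$ defines $\{0,\dots,m_{j-1}-1\}$. Then every $x$ satisfying $I_j$ is
an integer with $0\leq x<2^{m_{j-1}}$.
\end{itemize}
Indeed, such an $x$ is obtained from $0$ by appending $m_{j-1}$ binary digits.

Following \cite{SS}, code a string $a_1\cdots a_r$ over $\{0,\dots,g-1\}$ by
$\sum_i(2a_i+1)(2g)^{-i}$. Emptiness and the first symbol can be tested by
comparisons. Adding or removing a given first symbol is an affine map. A
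configuration of $M$ is now coded by three rational numbers, one for the state and
one for each half of the tape. So there is a quantifier-free Tarski formula
$\mathrm{Step}(c,c')$ which, when $c$ codes a configuration, holds exactly if $c'$
codes a successor of it. We let an accepting configuration be its own successor.
With $c(x):=(f_{k+1}(x),f_{k+2}(x),f_{k+3}(x))$, put
\[
\Phi:=\bigwedge_{j=1}^kC_j\ \wedge\ c(0)=c_{\mathrm{start}}\ \wedge\
f_{k+1}(m_k)=q_{\mathrm{accept}}\ \wedge\
\forall x\big[I_k(x)\Rightarrow\mathrm{Step}(c(x),c(x+1))\big].
\]
Since $I_j$ contains only one copy of $I_{j-1}$, the length of $\Phi$ is
polynomial. By induction $I_j$ has a $\Pi_{j-1}$ prenex form. Hence $C_j$ has a
$\Pi_j$ form and $\Phi$ has a $\Pi_k$ form.

For (a), let $p$ prescribe the following values:
\begin{itemize}
\item $m_j=t_j$ for $1\leq j\leq k$;
\item $b_j(x,i)=\lfloor x/2^{t_{j-1}-i}\rfloor$ for integers $0\leq x<t_j$ and
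$0\leq i\leq t_{j-1}$;
\item an accepting run as $c(0),\dots,c(t_k)$.
\end{itemize}
All the numerators involved are distinct. In any extension of $p$, the formula
$I_j$ defines exactly $\{0,\dots,t_j-1\}$. This follows by induction on $j$, with
the table giving one inclusion and $(*)$ the other. Hence $\Phi$ is true.

For (b), suppose that $\Phi$ is true. We show by induction that $m_j$ is a
positive integer at most $t_j$, and that $I_j$ defines $\{0,\dots,m_j-1\}$. By
$(*)$, $I_j$ defines a set of non-negative integers below $t_j$. By $C_j$, this
set contains $0$, has no element above $m_j-1$, and contains the successor of each
of its elements other than $m_j-1$. This proves the claim. It follows that
$c(0),\dots,c(m_k)$ is an accepting run of at most $t_k$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cost}]
Every rational table extends to a member of $\K$. So $\Phi$ is $\K$-SAT exactly
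when $M$ accepts $w$ within $\exp_k(\ell)$ steps. For the first assertion, fix $k$
and let $\ell$ be a polynomial in $|w|$. For the second, let $\ell=1$ and let $k$
be an elementary function of $|w|$.
\end{proof}

The proof also covers solvers that are not based on a class of functions. Suppose
that a solver answers SAT on the description of every rational table, and does not
answer SAT on $0=1$. Suppose also that its SAT answers are closed under
first-order consequence from the axioms of ordered fields with division. Then it
answers SAT on $\Phi$ exactly in case (a), and the same lower bounds apply.

\section{Why a decidable neutral semantics cannot be tame}\label{s:wild}

A continuous function that follows a rapidly oscillating table must change sign
many times. The boundary of the set where it is positive then yields a fine finite
set that is definable. We cannot choose the points of this set, and we cannot
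bound their number or their spacing from below. The task is to recover arithmetic
from it anyway.

\subsection{Nets and scales in a fine finite set}

Let $D\subseteq[0,1]$ be finite, with $0,1\in D$. A \emph{gap} is an open interval
between consecutive points of $D$. A \emph{window} is a closed interval whose
endpoints are distinct points of $D$. We call $D$ \emph{$\varepsilon$-fine} if all
gaps have length at most $\varepsilon$, and we assume this throughout the
subsection. A set is \emph{$r$-separated} if its points are pairwise at distance
at least $r$.

For $4\leq z\leq1/\varepsilon$, consider the windows $W$ in which every gap has
length at most $|W|/z$. The window $[0,1]$ is one of them. Take the shortest, and
the leftmost in case of a tie, and map it onto $[0,1]$ by an increasing affine
map. Let $\Lambda_z$ be the set of left endpoints of those rescaled gaps that have
length at least $z^{-2}$. The relation $q\in\Lambda_z$ is defined by a fixed
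formula in the language of ordered rings with a predicate for $D$.

\begin{lemma}\label{l:nets}
The set $\Lambda_z$ is $z^{-2}$-separated, has at most $z^2$ points, and meets
every closed subinterval of $[0,1]$ of length $3/z$.
\end{lemma}

\begin{proof}
The first two statements hold because gaps are disjoint. For the third, work in
the rescaled window, where gaps have length at most $1/z$. Let
$[a,a+3/z]\subseteq[0,1]$. The rescaled set has points $p\in[a,a+1/z]$ and
$q\in[a+2/z,a+3/z]$. The window $[p,q]$ has length less than $1$. By minimality it
contains a gap longer than $(q-p)/z\geq z^{-2}$. The left endpoint of this gap is
the required point.
\end{proof}

The nets $\Lambda_z$ may vary erratically with $z$. We therefore restrict $z$ to a
definable set that is thin but reaches every scale. For $x_0\in\R$ and $\sigma>0$,
put
\[
Z=\big\{\,|e-x_0|/\sigma\ :\ e\in\{0,1\}\text{ or $e$ is an endpoint of a gap of
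length at least }\sigma\,\big\}.
\]

\begin{lemma}\label{l:scales}
One can choose $x_0$ and $\sigma$ so that $Z\cap[0,R]$ has at most $8R$ points for
all $R\geq1$, and $Z$ meets $[R,6R]$ whenever $2\leq R\leq1/(2\varepsilon)$.
\end{lemma}

\begin{proof}
The left endpoints of the gaps of length at least $\sigma$ are $\sigma$-separated,
and so are their right endpoints. For any choice, $Z\cap[0,R]$ thus has at most
$2(2R+1)+2\leq8R$ points.

Put $J_0=[0,1]$. While all gaps in $J_i$ are shorter than $|J_i|/3$, delete a
longest gap from $J_i$ and let $J_{i+1}$ be the longer of the two remaining
pieces. Then $J_{i+1}$ is a window and $|J_{i+1}|>|J_i|/3$. Since $D$ is finite,
the process stops at some $J_m$. Let $x_0$ be the left endpoint of $J_m$, and let
$\sigma$ be the length of its longest gap. Thus $|J_m|\leq3\sigma$ and
$\sigma\leq\varepsilon$.

Every $J_i$ contains $J_m$, so every deleted gap has length at least $\sigma$.
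Hence both endpoints of every $J_i$ are among the points $e$ in the definition of
$Z$. For $2\leq R\leq1/(2\varepsilon)$ we have $|J_m|<2R\sigma\leq|J_0|$. Let $i$
be the last index with $|J_i|\geq2R\sigma$. Then $|J_i|<3|J_{i+1}|<6R\sigma$. As
$x_0\in J_i$, the endpoint of $J_i$ farther from $x_0$ gives a point of
$Z\cap[R,6R]$.
\end{proof}

\subsection{Recovering approximate integers}

We next store information in two real parameters by nested intervals, a device
that we take from Hieronymi \cite{Hier}. The first parameter selects a rapidly
growing sequence of scales. The second stores one number at each of them.

\begin{lemma}\label{l:integers}
There is a formula $Y(y;\pi)$, in the language of ordered rings with a predicate
for $D$, with the following property. For all $N\in\N$ and $\eta>0$ there is an
$\varepsilon>0$ such that, for every $\varepsilon$-fine $D$, some value of the
parameters $\pi$ makes $Y$ define a set $\{y_0,\dots,y_N\}$ with
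$k\leq y_k\leq k+\eta$ for all $k$.
\end{lemma}

\begin{proof}
The parameters are $\pi=(x_0,\sigma,z_0,z_1,a,b,t)$. Put
\begin{align*}
P_a&=\{z\in Z\cap[z_0,z_1]:\dist(a,\Lambda_z)\leq z^{-5}\},\\
V_a&=\{z\in P_a:P_a\cap(z,z^4)=\emptyset\},
\end{align*}
and let $Y$ define the set $\{v^3\dist(b,\Lambda_v):v\in V_a,\ v\leq t\}$. This
is one fixed formula. Given $N$ and $\eta$, set
\[
z_0=\max(100,\,2N+2,\,4/\eta),\qquad z_1=(6z_0)^{43^{N+1}},\qquad
\varepsilon=1/(2z_1).
\]
Given $D$, take $x_0$ and $\sigma$ from Lemma~\ref{l:scales}.

\emph{Choosing $a$.} By that lemma we can pick $w_0\in Z\cap[z_0,6z_0]$, and then
$w_{k+1}\in Z\cap[w_k^{42},6w_k^{42}]$ for $0\leq k\leq N$. All these numbers are
at most $z_1$, because $w_{k+1}\leq w_k^{43}$. We construct closed intervals
$[0,1]=A_0\supseteq\dots\supseteq A_{N+1}$ with $|A_k|\geq4/w_k$, such that
\begin{equation}\label{e:block}
w_k\in P_a\quad\text{and}\quad P_a\cap(w_k^3,w_k^{12}]=\emptyset
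\qquad\text{for all }a\in A_{k+1}.
\end{equation}

Suppose that $A_k$ is given, and write $w=w_k$. By Lemma~\ref{l:nets} there is a
$p\in\Lambda_w$ with $[p,p+1/w]\subseteq A_k$. Let $A=[p,p+w^{-5}]$. Then
$w\in P_a$ for all $a\in A$. Let $X$ be the union of the intervals
$[q-z^{-5},q+z^{-5}]$ over all $z\in Z\cap(w^3,w^{12}]$ and $q\in\Lambda_z$. There
are at most $8w^{12}\cdot w^{24}$ of these intervals. Group the $z$ into the ranges
$(2^jw^3,2^{j+1}w^3]$. The total length of the intervals is then at most
\[
\sum_{z\in Z,\ z>w^3}2z^{-3}\ \leq\ \sum_{j\geq0}8\cdot2^{j+1}w^3\cdot2(2^jw^3)^{-3}
\ =\ \frac{128}{3}\,w^{-6}\ <\ \frac12\,w^{-5}.
\]
So $A\setminus X$ is a union of at most $9w^{36}$ intervals, of total length more
than $w^{-5}/2$. One of them is longer than $w^{-41}/18$, which exceeds
$4w^{-42}$. Let $A_{k+1}$ be a closed subinterval of it of length
$4w^{-42}\geq4/w_{k+1}$. This gives \eqref{e:block}.

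Fix $a\in A_{N+1}$. For each $k\leq N$, the largest element of
$P_a\cap[w_k,w_k^3]$ lies in $V_a$, by \eqref{e:block}. These $N+1$ elements are
distinct. Let $v_0<\dots<v_N$ be the $N+1$ smallest elements of $V_a$, and put
$t=v_N$. By the definition of $V_a$ we have $v_{k+1}\geq v_k^4$.

\emph{Choosing $b$.} Put $B_0=[0,1]$. Suppose that $B_k\subseteq[0,1]$ is a closed
interval of length at least $4/v$, where $v=v_k$. Take $p\in\Lambda_v$ with
$[p,p+1/v]\subseteq B_k$, and let
\[
B_{k+1}=[\,p+kv^{-3},\ p+kv^{-3}+4v^{-4}\,].
\]
Since $v\geq z_0$, we have $B_{k+1}\subseteq[p,p+v^{-2}/2]\subseteq B_k$. If $k<N$
then $|B_{k+1}|\geq4/v_{k+1}$, so the construction continues. As $\Lambda_v$ is
$v^{-2}$-separated, every $b\in B_{k+1}$ satisfies
\[
v^3\dist(b,\Lambda_v)=v^3(b-p)\in[k,k+4/v]\subseteq[k,k+\eta].
\]
Any $b\in B_{N+1}$ therefore completes the choice of $\pi$.
\end{proof}

\subsection{Decidability forces uniform porosity}

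Let $\C$ be a class of expansions of the real ordered field in a common finite
language. A \emph{definable family} is the collection of subsets of $\R^d$ defined
by one formula, as the structure ranges over $\C$ and the parameters of the
formula range over $\R$.

\begin{theorem}\label{t:porous}
Suppose that the set of sentences true in every member of $\C$ is recursively
enumerable.
\begin{enumerate}
\item[(a)] For each definable family of subsets of $\R^d$ there is a $\delta>0$
such that every nowhere dense member is disjoint from some closed cube of side
$\delta$ in $[0,1]^d$.
\item[(b)] For each definable family of subsets of $\R$ and each $\alpha>0$ there
is a $C$ with the following property. Any $r$-separated subset of a nowhere dense
member has at most $C(R/r)^\alpha$ points in any interval of length $R\geq r$.
\end{enumerate}
\end{theorem}

Translations and dilations can be absorbed into the parameters. So (a) applies
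inside every cube, which is what uniform porosity means. Part (b) says that the
sets have Assouad dimension zero, with constants that are uniform over $\C$.

\begin{proof}
For $E\subseteq\R$ and $\theta>0$, let $D_\theta(E)$ consist of $0$, $1$, and the
endpoints of those components of $(0,1)\setminus\cl E$ that have length at least
$\theta$. This set is finite. It ranges over a definable family when $E$ does.

\emph{Part (a) for $d=1$.} Suppose that it fails for some family. Then for each
$m$ some nowhere dense member $E$ meets all the intervals $(i/m,(i+1)/m)$ with
$0\leq i<m$. Each of these intervals also meets the complement of $\cl E$, and so
contains an endpoint of a component of that complement. Thus $D_\theta(E)$ is
$(2/m)$-fine for small $\theta$. The family of sets $D_\theta(E)$ therefore has
$\varepsilon$-fine members for every $\varepsilon>0$.

Substitute the definition of $D_\theta(E)$ for $D$ in the formula of
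Lemma~\ref{l:integers}, and write $Y$ also for the set that results. For an integer
polynomial $P$ in $r$ variables, let $\Psi_P$ be the following sentence. There are
values of all the parameters, and real numbers $M\geq0$ and $0<\eta\leq1/2$, such
that
\begin{enumerate}
\item[(i)] $Y\subseteq[0,M]$, and each $y\in Y$ satisfies either $y\leq\eta$ or
$|y-1-y'|\leq\eta$ for some $y'\in Y$;
\item[(ii)] there is a $\xi\in Y^r$ such that $|P(\zeta)|<1$ for all
$\zeta\in\R^r$ with $\|\zeta-\xi\|_\infty\leq(2M+1)\eta$.
\end{enumerate}

Suppose that $\Psi_P$ holds in some member of $\C$. Start from any $y\in Y$ and
apply (i) repeatedly. Each step decreases the value by at least $1/2$. So after
some number $j\leq2M$ of steps we reach $[0,\eta]$, and then
$|y-j|\leq(j+1)\eta\leq(2M+1)\eta$. By (ii) there is a $\zeta\in\N^r$ with
$|P(\zeta)|<1$, that is, with $P(\zeta)=0$.

Conversely, suppose that $P$ has a zero $\zeta\in\{0,\dots,N\}^r$. Put $M=N+1$.
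Take $\eta\leq1/2$ so small that $|P|<1$ at all points within sup-distance
$(2M+2)\eta$ of $\zeta$. Lemma~\ref{l:integers} provides, in some member of $\C$,
a set $Y$ that satisfies (i) and (ii).

So $\neg\Psi_P$ is true throughout $\C$ exactly when $P$ has no zero in $\N^r$.
The set of such $P$ is not recursively enumerable, by the negative solution of
Hilbert's tenth problem \cite{Mat}. This contradicts the hypothesis.

\emph{Part (a) for $d>1$.} We use induction on $d$. Passing to closures, we need
only consider closed nowhere dense members $\Gamma\subseteq\R\times\R^{d-1}$. For
each closed cube $Q\subseteq\R^{d-1}$ with rational vertices, the set of $x$ whose
fibre $\Gamma_x$ contains $Q$ is closed and has empty interior. By Baire's theorem,
$\Gamma_x$ is nowhere dense for a dense set of $x$.

The fibres lie in a definable family. By induction there is a subdivision of
$[0,1]^{d-1}$ into equal closed cubes $Q_1,\dots,Q_h$, independent of $\Gamma$,
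such that every nowhere dense fibre misses one of them. The sets
$A_j=\{x:\Gamma_x\cap Q_j\neq\emptyset\}$ are closed, and their intersection has
empty interior. The set $\bigcup_j\bd A_j$ is nowhere dense and lies in a
definable family. By the case $d=1$, it misses an interval $I\subseteq[0,1]$ whose
length is positive and independent of $\Gamma$. Each $A_j$ either contains $I$ or
is disjoint from it, and they cannot all contain it. Hence $\Gamma$ misses
$I\times Q_j$ for some $j$.

\emph{Part (b).} We adapt the slope argument of \cite{FHM}, which is credited
there to Falconer. Define the \emph{exponent} of a definable family as the infimum
of the $\alpha\geq0$ for which there is a $C$ with the following property: for
$0<r\leq1$, every $r$-separated subset of every finite member $E\subseteq[0,1]$ has
at most $Cr^{-\alpha}$ points. Let $\alpha^*\leq1$ be the supremum of the exponents
of all definable families.

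Fix a family, and let $E\subseteq[0,1]$ be a finite member. The quotients
$(b-a)/(c-c')$, with $a,b,c,c'\in E$ and $c\neq c'$, form a finite set that lies in
a definable family. By (a), some $\lambda\in[0,1]$ is at distance at least $\delta$
from all of them, where $\delta\in(0,1]$ depends only on the family. Thus
\[
|(a+\lambda c)-(b+\lambda c')|\geq\delta\,|c-c'|\qquad(a,b,c,c'\in E).
\]
If $T\subseteq E$ is $r$-separated, it follows that $(T+\lambda T)/2$ has $|T|^2$
points and is $(\delta r/2)$-separated. The sets $(E+\lambda E)/2$ are finite
subsets of $[0,1]$ in a definable family. So for each $\alpha>\alpha^*$ we have
$|T|^2\leq C(\delta r/2)^{-\alpha}$, with $C$ independent of $E$, $T$ and $r$. The
exponent of our family is therefore at most $\alpha^*/2$. Since the family was
arbitrary, $\alpha^*=0$.

Now let $E$ be a nowhere dense member, and rescale the given interval to $[0,1]$.
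Every point of $E\cap[0,1]$ lies in the closure of $\bigcup_\theta D_\theta(E)$.
So an $(r/R)$-separated subset of $E\cap[0,1]$ yields, for small $\theta$, an
$(r/2R)$-separated subset of $D_\theta(E)$ of the same size. The bound for finite
sets now gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:wild}]
Theorem~\ref{t:porous} applies to $\C=\{\R_f:f\in\K\}$.

For (a), the graphs of the functions in $\K$ form a definable family. Let $\delta$
be the corresponding constant. Choose a rational table whose graph meets every
square of side $\delta$ in $[0,1]^2$. By neutrality some $f\in\K$ extends it. The
graph of $f$ then cannot be nowhere dense.

For (b), put $A_-=\cl\{x:f(x)<0\}$, $A_+=\cl\{x:f(x)>1\}$ and
$E=\bd A_-\cup\bd A_+$. The dilates of the sets $E$ are nowhere dense and lie in a
definable family. Let $\delta$ be the corresponding constant. Suppose that
$\mathrm{Alt}_n$ holds in $\R_f$. Each interval $[2i-1,2i]$ with $1\leq i\leq n$
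meets both $A_-$ and $A_+$. If it missed $E$, it would be contained in both. That
is impossible, because no point of continuity lies in $A_-\cap A_+$. So $E/(2n)$
meets every closed interval of length $3/(2n)$ in $[0,1]$. This forces
$3/(2n)>\delta$, which fails for large $n$.
\end{proof}

\section{Correctness of the generic semantics}\label{s:correct}

\subsection{Generic functions exist}

\begin{proof}[Proof of Theorem~\ref{t:generic}(a)]
For positive integers $n$ and $L$, consider the maps
$(u,v):[0,1]\to[-L,L]^{2n}$ that have $L$-Lipschitz coordinates and satisfy
\[
|u_i(t)-u_i(t')|\geq|t-t'|/L,\qquad|u_i(t)-u_j(t)|\geq1/L\quad(i\neq j).
\]
By the Arzel\`a--Ascoli theorem they form a compact set in the uniform norm. List
the nonempty sets of this kind as $X_1,X_2,\dots$. Every arc belongs to one of
them.

We construct compact null sets $D_0\subseteq D_1\subseteq\cdots$ and continuous
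functions $f_r:D_r\to\R$, each extending the previous one, such that $f_r$ meets
every member of $X_r$. We start with the given table as $f_0$.

Suppose that $f_{r-1}$ is given. Let $\Omega$ be the Cantor space, and choose a
continuous surjection $\omega\mapsto(u^\omega,v^\omega)$ from $\Omega$ onto $X_r$.
For $\tau$ in the complete metric space $C(\Omega,[0,1])$, put
$h_i^\tau(\omega)=u_i^\omega(\tau(\omega))$. The function $h_i^\tau$ is
continuous, and it depends continuously on $\tau$ in the uniform norm.

\emph{Claim.} Let $U\subseteq\Omega$ be clopen, let $H\subseteq\R$ have empty
interior, and fix $i$. Every $\tau$ can be approximated by functions $\tau'$ that
agree with $\tau$ outside $U$ and for which $h_i^{\tau'}(U)$ is finite and disjoint
from $H$.

To see this, fix $\rho>0$ and $\omega_0\in U$. Choose $t_1<t_2$ in $[0,1]$, both at
distance less than $\rho$ from $\tau(\omega_0)$. Choose $c\notin H$ strictly
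between $u_i^{\omega_0}(t_1)$ and $u_i^{\omega_0}(t_2)$. These strict inequalities
persist for all $\omega$ in a clopen neighbourhood of $\omega_0$. On that
neighbourhood the equation $u_i^\omega(t)=c$ has a unique solution
$\tau'(\omega)$, and it lies in $[t_1,t_2]$. The solution is continuous, because
$|\tau'(\omega)-\tau'(\omega')|\leq L\|u_i^\omega-u_i^{\omega'}\|_\infty$. To
finish, partition $U$ into finitely many clopen sets, each inside such a
neighbourhood.

Now consider the following countably many conditions on $\tau$:
\begin{enumerate}
\item[(1)] $h_i^\tau(\Omega)\cap D_{r-1}=\emptyset$, for each $i$;
\item[(2)] $h_i^\tau(\Omega)$ has measure less than $1/m$, for each $i$ and $m$;
\item[(3)] $h_i^\tau(U)\cap h_j^\tau(U')=\emptyset$, for all $i,j$ (possibly equal)
and all disjoint clopen sets $U,U'$.
\end{enumerate}
Each condition is open, because the sets involved are compact. Each is dense, by
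the claim. For (3) we apply the claim first on $U$, and then on $U'$ with $H$ the
finite set just obtained. By Baire's theorem some $\tau$ satisfies all the
conditions.

For this $\tau$, the map $(i,\omega)\mapsto h_i^\tau(\omega)$ is injective. For
distinct $\omega$ this follows from (3), and for equal $\omega$ from the definition
of $X_r$. It is therefore a homeomorphism onto a compact null set disjoint from
$D_{r-1}$. Add this set to $D_{r-1}$ to obtain $D_r$, and put
$f_r(h_i^\tau(\omega))=v_i^\omega(\tau(\omega))$. Then $f_r$ is continuous, and it
meets $(u^\omega,v^\omega)$ at $t=\tau(\omega)$.

Let $f$ be the union of the $f_r$, extended by zero. It meets every arc and
vanishes almost everywhere. Each $f_r$, extended by zero, is the product of a
continuous function and the indicator of a closed set, so it is of Baire class one.
These functions converge pointwise to $f$.
\end{proof}

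\subsection{Correctness and cost of the translation}

We use two standard facts.
\begin{enumerate}
\item[(F1)] A prenex Tarski formula of length $s$ with $a$ quantifier blocks can be
converted into an equivalent quantifier-free formula in time $2^{s^{O(a+1)}}$
\cite{Renegar}.
\item[(F2)] Every semialgebraic set is a finite disjoint union of smooth
submanifolds, each semialgebraically diffeomorphic to an open cube. For a nonempty
semialgebraic set $M$ we have $\dim(\cl M\setminus M)<\dim M$
\cite[Sections~2.8 and~2.9]{BCR}.
\end{enumerate}

\begin{lemma}\label{l:free}
Let $E$ be a table formula of rank $n\geq1$, and let $B$ be as in negate. At each
$\gamma$, at most $B$ values are pinned for each $u_i$. If $\Free(\gamma)$ holds,
then $E(\gamma)$ is true in $\R_f$ for every generic $f$.
\end{lemma}

\begin{proof}
Distinct pinned values for $u_i$ give disjoint nonempty open subsets of
$S_\gamma$. So the set of pinned values is countable. It is semialgebraic, and
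hence finite. Substitute $\gamma$ into the quantifier-free form of $\Pin_i$. A
pinned value must be a root of one of the polynomials that remain nonzero, since
otherwise all nearby values would be pinned as well. This gives the bound $B$.

Now let $T\subseteq S_\gamma$ be the set of witnesses for $\Free(\gamma)$. It is
nonempty and semialgebraic. It is open in $S_\gamma$, because the sets of pinned
values are finite. Partition $T$ as in (F2), and let $M$ be a piece of largest
dimension $d$. Remove from $M$ the closures of the other pieces. By (F2) the
remaining set $M^\circ$ is nonempty, and it is open in $T$ and hence in
$S_\gamma$.

No $u_i$ is constant on a nonempty open subset of $M^\circ$. Otherwise the constant
would be pinned, contrary to the definition of $T$. In particular $d\geq1$. Let
$\psi:(0,1)^d\to M$ be a semialgebraic diffeomorphism. Each $u_i\circ\psi$ has
nonzero gradient on a dense open subset of $\psi^{-1}(M^\circ)$. Choose a point of
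$\psi^{-1}(M^\circ)$ at which all $n$ gradients are nonzero, and a direction
orthogonal to none of them. On a short segment through that point in that
direction, $\psi$ gives a semialgebraic arc inside $T$. A generic $f$ meets this
arc, which provides a witness for $E(\gamma)$.
\end{proof}

\begin{lemma}\label{l:negate}
The algorithm negate is correct. Suppose that $E$ has length $s$ and a prenex
matrix with $a$ blocks. Then the output can be computed, and converted into a table
formula whose prenex matrix has $a+O(1)$ blocks, in time $2^{s^{O(a+1)}}$.
\end{lemma}

\begin{proof}
We use induction on the rank, the case of rank zero being clear. Fix a generic $f$
and a point $\gamma$.

Suppose that $E(\gamma)$ is false. Then $\Free(\gamma)$ is false, by
Lemma~\ref{l:free}. Each $E_{ij}(\gamma)$ implies $E(\gamma)$, and so does
$E_i(\gamma,c,f(c))$ for any $c$. So all of these are false. Let $c_1,\dots,c_B$
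include the values pinned for $u_i$, and put $d_l=f(c_l)$. These numbers witness
$M_i$. Hence the output is true.

Suppose that $E(\gamma)$ is true, with witness $(u,v)$. There are three cases.
\begin{itemize}
\item If $u_i=u_j$ for some $i<j$, then $v_i=v_j$. So $E_{ij}(\gamma)$ holds and
$N_{ij}$ fails.
\item If the value of some $u_i$ is pinned for $u_i$, then any list witnessing
$M_i$ must contain it. But $E_i(\gamma,u_i,f(u_i))$ holds, so $M_i$ fails.
\item Otherwise $\Free(\gamma)$ holds.
\end{itemize}
In each case the output is false.

For the cost, the point is that the matrix does not grow during the recursion.
Every call has the matrix $S$, up to identifying variables. So all the formulas
$\Pin_i$ and $\Free$ have length $s^{O(1)}$ and prenex forms with $a+O(1)$ blocks.
By (F1), each elimination in step~2 takes time at most $B^*=2^{s^{O(a+1)}}$, and we
may assume that each $B$ is at most $B^*$. The recursion has depth $n\leq s$. Each
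level makes at most $n^2+nB^*$ copies of outputs from the level below. The total
time is therefore $(sB^*)^{O(s)}=2^{s^{O(a+1)}}$.

The Tarski formulas from which the output is built have prenex forms with $a+O(1)$
blocks. They are combined using only $\wedge$, $\vee$ and $\exists$. Pulling their
quantifiers out in parallel gives a matrix with $a+O(1)$ blocks.
\end{proof}

The next lemma, with $\K=\G$, is Theorem~\ref{t:generic}(b).

\begin{lemma}\label{l:translate}
Let $\K\subseteq\G$ be fully neutral, and let $F$ be prenex of length $s$ with $k$
blocks. Then translate$(F)$ is true at $\gamma$ exactly when $F$ is $\K$-SAT at
$\gamma$. It is computed in time $\exp_{k+1}(s^{O(k+1)})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:negate}, step~2 produces a table formula $E$ that is equivalent to
$F$ for every generic $f$. The formula in step~3 says that some point
$(u,v)\in S_\gamma$ is a table. This is necessary for $E(\gamma)$ to hold for some
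$f\in\K$. It is sufficient, because $\K$ is fully neutral.

There are at most $k$ negations and one final elimination. All the matrices have
$O(k+1)$ blocks. So there is a $C=O(k+1)$ such that each of these operations, on an
input of length $s'\geq2$, has running time and output length at most
$2^{(s')^C}$. Measure the length by $\rho=2C(s')^C$. One operation replaces $\rho$
by at most $2C\cdot2^{\rho/2}\leq2^\rho$. Initially $\rho=s^{O(k+1)}$, and the
bound follows.
\end{proof}

\subsection{Well-defined formulas and finite certificates}

Call $F$ \emph{$\K$-well-defined} if, at each $\gamma$, its truth value is the same
for all $f\in\K$. For $\K=\U$ this is Brown's first, undecidable, definition.

\begin{corollary}
It is decidable whether a formula is $\G$-well-defined. This property is invariant
under first-order equivalence. It holds for every $\U$-well-defined formula, and
the two properties coincide on quantifier-free formulas.
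\end{corollary}

\begin{proof}
A formula $F$ is $\G$-well-defined exactly when the translations of prenex forms of
$F$ and $\neg F$ have no common solution. Invariance is clear from the definition.
The remaining statements hold because $\G\subseteq\U$ and $\G$ is fully neutral.
\end{proof}

For a satisfiable quantifier-free formula, an SMT solver needs to report only
finitely many values of $x/0$. Say that $\K$ has \emph{finite certificates} if the
same is true for all formulas. That is, whenever $F(\gamma)$ holds for $f\in\K$,
there is a table $p\subseteq f$ such that $F(\gamma)$ holds for every member of
$\K$ extending $p$. The following is a form of Robinson's uniqueness theorem for
model companions.

\begin{corollary}
The semantics $\G$ has finite certificates. If $\K$ is fully neutral and has finite
certificates, then a formula is $\K$-SAT at $\gamma$ exactly when it is $\G$-SAT at
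$\gamma$.
\end{corollary}

\begin{proof}
For $\G$, a witness for the equivalent table formula is a certificate. For the
second statement it is enough, by Lemma~\ref{l:translate}, to show that
$\K\subseteq\G$. Suppose that $f\in\K$ does not meet some semialgebraic arc. A
formula with real parameters expresses this, so it has a certificate $p$. Each
$u_i$ is injective, so there is a $t$ for which no $u_i(t)$ is in the domain of
$p$. Add the pairs $(u_i(t),v_i(t))$ to $p$, and extend the resulting table to a
member of $\K$. This member extends $p$ and meets the arc, a contradiction.
\end{proof}

\section{Conclusion}

Division by zero can be left unspecified, as far as quantifier-free formulas can
tell, without losing either first-order logic or decidability. The generic
semantics does this. It comes with a translation into polynomial formulas and a
decidable notion of well-defined formula. It has two evident drawbacks: its
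algorithm costs one exponential per quantifier block, and its interpretations are
discontinuous everywhere. Theorems~\ref{t:cost} and~\ref{t:wild} show that any
decidable neutral semantics has nearly the same cost, and has interpretations that
are discontinuous throughout an interval.

The results have limits. The lower bounds are worst-case bounds, and we have not
implemented the algorithm. The generic semantics disagrees with SMT-LIB on some
quantified formulas, as any decidable semantics must. For fixed $k$, a gap of less
than one exponential remains between the bounds.

For the design of solvers the consequence is definite. A decision procedure that
runs in elementary time must give up neutrality, as the convention $x/0=0$ does, or
give up some first-order reasoning, as fair-satisfiability does.

\end{document}
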